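# Conservative Trees: Bounding the Error Covariance of Gaussian Processes on Graphs with Cycles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A tractable model is conservative for a Gaussian estimation problem if its covariance dominates the true error covariance in the positive semidefinite order. In this paper, we determine by how much a conservative tree must overstate the mean squared error. Every walk-summable model with $N$ scalar nodes, whatever its graph and condition number, has a conservative multiscale tree with scalar states that overstates it by a factor $\mathcal O(\log N)$. If $E$ edges may be added to the tree, the factor falls to $\mathcal O(1+\log\frac{N}{E+1})$, and two-dimensional grids show that this is optimal for every $E<N$. The guarantees obtainable from spectral sparsification grow at least linearly with $N/E$. We also show that trees embedded in the original graph can lose a factor $N^{1/3}/\log N$, and that without walk-summability every tree with scalar states can lose a factor $N/\log N$.**

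**The upper bound rests on nested partitions of an arbitrary weighted graph whose sizes are controlled by the trace of its heat kernel. The lower bound reduces to a branched transport problem at its critical exponent.**

***Index Terms*—Conservative approximation, error variances, Gaussian processes, graphical models, multiscale, spectral sparsification, walk-summability.**

## I. Introduction

LARGE estimation problems call for statements of uncertainty as well as estimates. For Gaussian models on trees, including multiscale trees with hidden coarse-scale variables [2], both are available in linear time. On graphs with cycles, the uncertainty is the harder part.

The embedded trees algorithm of Sudderth, Wainwright, and Willsky [1] illustrates this. It adds a cutting matrix $K_{\mathcal T}$ to the inverse error covariance $J$ so that $J_{\mathcal T}=J+K_{\mathcal T}$ is tree-structured. The variances of the tree are then corrected by solving auxiliary problems, whose number grows with the number of key nodes needed to cover the cut edges. The same paper proposes multiscale trees augmented by a few extra edges, and asks how many such edges are needed.

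In this paper, we ask what the tree is worth *before* it is corrected. If $K_{\mathcal T}\preceq0$ and $J_{\mathcal T}\succ0$, then $J_{\mathcal T}^{-1}\succeq J^{-1}$. The tree then never understates the variance of any linear functional, and this remains true when further measurements are added to both models. We call such a model *conservative*. How much must a conservative tree inflate the error variances, and how much do hidden nodes and extra edges help?

### A. Conservative Models of a Nearest-Neighbor Grid

Consider the homogeneous grid model of [1, Sec. VI-B] with $N$ nodes and measurement noise variance $\nu$. If $L$ is the Laplacian of the square grid, then

$$J=L+\nu^{-1}I. \tag{1}$$

Take $\nu=N$, so that correlations span the grid. The total error variance is of order $N\log N$. We will see that the best conservative embedded tree reports order $N^{4/3}$, whereas the best conservative tree with scalar hidden nodes reports order $N\log^2N$. On grids of dimension three or more, the extra logarithm disappears.

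One might expect irregular graphs with widely varying potentials to be much worse than any grid. We show that, among all walk-summable models, the two-dimensional grid is the worst case.

### B. Outline of Contributions

Our main result is that the worst-case inflation of the best conservative tree with $E<N$ extra edges, over walk-summable models with $N$ nodes, is

$$\Theta\Big(1+\log\frac{N}{E+1}\Big). \tag{2}$$

Section II gives definitions and reviews earlier work. Section III constructs a hierarchy of partitions for an arbitrary diagonally dominant matrix (Theorem 1). Section IV converts it into a model attaining (2) (Theorem 2) and derives bounds for individual variances. Section V proves the matching lower bound, even for models with $E$ key nodes of unlimited degree (Theorem 3). It also treats embedded trees and models that are not walk-summable.

## II. Conservative Graphical Models

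Let $x\sim\mathcal N(0,P)$ be the estimation error, with one scalar component for each node of $\mathcal V=\{1,\dots,N\}$, where $N\ge2$, and let $J=P^{-1}$. Fix weights $\mu_s>0$, and write $\Sigma=\sum_s\mu_sP_{ss}$ for the weighted mean squared error. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

*Definition 1:* A *model* is a nonsingular zero-mean Gaussian vector of scalar variables $\{z_v\}$, indexed by a finite set $\mathcal U\supseteq\mathcal V$ and Markov with respect to some graph on $\mathcal U$. Let $Q$ be the covariance of $z_{\mathcal V}$. The model is *conservative* if $Q\succeq P$, and its *inflation* is $\Sigma^{-1}\sum_s\mu_sQ_{ss}$.

As in [1], trees include forests. A model has $E$ *extra edges* if deleting at most $E$ edges leaves a tree, and $W$ *key nodes* if deleting at most $W$ nodes leaves a tree. The first property implies the second with $W=E$.

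The matrix $J$ is *walk-summable* [3] if it remains positive definite when each off-diagonal entry $J_{st}$ is replaced by $-|J_{st}|$. This class includes all attractive models. Rescaling the variables of a walk-summable model makes it diagonally dominant:

$$J_{ss}\ge\sum_{t\ne s}|J_{st}|\qquad\text{for all }s. \tag{3}$$

Indeed, the modified matrix $\bar J$ is a nonsingular M-matrix, so $S=\operatorname{diag}(\bar J^{-1}\mathbf 1)$ has positive diagonal, and $SJS$ satisfies (3). Rescaling preserves graphs and can be absorbed into $\mu$. For upper bounds we may therefore assume (3).

### A. Graph-Based Approximations

Semidefinite domination is the usual consistency requirement in decentralized fusion [4]. Conservative sparse and tree-structured approximations are computed by numerical optimization in robotics [5], [6], and graphical preconditioners have been used to bound probabilities in [7]. We know of no inflation bound in this literature comparable to (2). Feedback message passing [8] and low-rank probing [9] compute or approximate variances, but do not aim at a dominating model. Gaussian free fields have been compared with trees to study their maxima [10], [11], but those comparisons concern pairwise increments and not the semidefinite order.

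### B. Linear Algebraic Approximations

If $P\preceq Q\preceq\alpha P$, the inflation is at most $\alpha$. This gives the best previous guarantees that we know. For graph Laplacians, $\mathcal O(N)$ edges allow constant $\alpha$ [12], and a tree with $E\geq1$ extra edges allows $\alpha=N/E$ up to logarithmic factors [13]. The known bounds for trees with hidden nodes are also polynomial in $N$ [14]. Thus (2) improves the dependence on $N/E$ exponentially.

Other tree constructions control other quantities. Low-stretch trees bound $\operatorname{tr}(QJ)$ [15], which does not give small inflation (see Proposition 5). A single tree represents all cuts within a factor $\Theta(\log N)$ [16], and nested partitions can have small resistance diameter [17].

We use one result from this area without proof.

*Proposition 1 ([12, Th. 3.1] with $d=4$):* If $G=\sum_iv_iv_i^T$ is a positive definite $n\times n$ matrix, there are weights $s_i\ge0$, at most $4n$ of them nonzero, with $G\preceq\sum_is_iv_iv_i^T\preceq9G$.

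## III. Nested Clusterings From the Heat Kernel

In this section, $J$ satisfies (3). Let $D=\operatorname{diag}(\mu)$, $\langle f,h\rangle=f^TDh$, $\|f\|^2=\langle f,f\rangle$, and $J[f]=f^TJf$. A function $y:\mathcal V\to\mathbb R^r$ is identified with an $N\times r$ matrix, and these forms are then summed over its columns. Unweighted Euclidean norms are written $|\cdot|$.

The matrix $A=D^{-1}J$ is self-adjoint for $\langle\cdot,\cdot\rangle$. Write its eigenvalues as $1/\sigma_i$, so that $\sum_i\sigma_i=\Sigma$. The heat kernel $H=e^{-tA}$ satisfies $\mu_sH_{sv}=\mu_vH_{vs}$ and

$$\sum_v|H_{sv}|\le1, \tag{4}$$

because (3) gives the same bound for $I-(t/k)A$ when $k$ is large, and hence for its $k$th power. We define

$$\theta(t)=\operatorname{tr}H^2=\sum_ie^{-2t/\sigma_i}=\sum_{s,v}\frac{\mu_sH_{sv}^2}{\mu_v}.$$

This function is decreasing, and $\int_0^\infty\theta(t)\,dt=\Sigma/2$.

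*Definition 2:* A *clustering* $\mathcal C$ is a possibly empty set of nonzero vectors $\chi\in\{0,\pm1\}^N$ with disjoint supports. Let $\Pi$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto their span. The clustering has *accuracy* $t$ if

$$\|f-\Pi f\|^2\le t\,J[f]\qquad\text{for all }f. \tag{5}$$

A clustering *coarsens* $\mathcal C$ if each of its vectors is a signed sum of vectors of $\mathcal C$.

A cluster $\chi$ has mass $m_\chi=\|\chi\|^2$. With the signed means $\bar f_\chi=m_\chi^{-1}\sum_s\mu_s\chi_sf_s$, we have $\Pi f=\sum_\chi\chi\bar f_\chi$.

Inequality (5) is the weak approximation property of aggregation multigrid [18]. We need it at every scale, relative to the original $J$, with constants independent of the graph.

### A. Quantizing Functions of Small Energy

We first show that the values of any one vector-valued function lie near a small set. Clustering such embeddings is familiar from higher order Cheeger inequalities [19]. The selection rule below is adapted from the facility location algorithm of Mettu and Plaxton [20].

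*Proposition 2:* For every $t>0$ and $y:\mathcal V\to\mathbb R^r$, there is a set $Z\subset\mathbb R^r$ of at most $32\theta(t)$ points such that $Z^*=\{0\}\cup Z\cup(-Z)$ satisfies

$$\sum_s\mu_s\operatorname{dist}(y_s,Z^*)^2\le32\,t\,J[y].$$

*Proof:* Assume $y\ne0$. Let $\Delta(a,b)=\min(|a-b|,|a+b|)$, which obeys the triangle inequality. Put

$$\delta_s^2=\sum_v|H_{sv}|\,\Delta(y_s,y_v)^2+\Big(1-\sum_v|H_{sv}|\Big)|y_s|^2.$$

Bound $\Delta(y_s,y_v)$ by $|y_s-\operatorname{sgn}(H_{sv})y_v|$ and expand the square. Self-adjointness and (4) give

$$\sum_s\mu_s\delta_s^2\le2\langle y,(I-H)y\rangle\le2tJ[y].$$

Let $q_s=\sum_vH_{sv}^2/\mu_v>0$, $\lambda=4tJ[y]/\theta(t)$, and $\rho_s^2=2\delta_s^2+\lambda q_s$. Then

$$\sum_s\mu_s\rho_s^2\le8tJ[y]=2\lambda\theta(t). \tag{6}$$

Scan the nodes in order of increasing $\rho_s$. Select $s$ if the $\Delta$-distance from $y_s$ to $0$, and to every previously selected value, exceeds $2\rho_s$. Let $Z$ be the set of selected values. Every node has $\operatorname{dist}(y_s,Z^*)\le2\rho_s$, so (6) gives the stated error bound.

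For selected $s$, let $\mathcal B_s=\{v:\Delta(y_s,y_v)\le\rho_s\}$. These sets are disjoint. Since $|y_s|>\rho_s$ and $\delta_s^2\le\rho_s^2/2$, Markov's inequality gives $\sum_{v\in\mathcal B_s}|H_{sv}|\ge1/2$. By Cauchy–Schwarz,

$$\sum_{v\in\mathcal B_s}\mu_v\ge\frac1{4q_s}\ge\frac{\lambda}{4\rho_s^2}.$$

Moreover, every $v\in\mathcal B_s$ has $\rho_v\ge\rho_s/2$. Otherwise $v$ was scanned before $s$, after which $y_v$ lay within $2\rho_v<\rho_s$ of $0$ or of a selected value, and $s$ would not have been selected. Hence $\sum_{v\in\mathcal B_s}\mu_v\rho_v^2\ge\lambda/16$. Comparison with (6) shows that at most $32\theta(t)$ nodes are selected. □

### B. A Single Coarsening Step

The set $Z$ depends on $y$, whereas (5) requires one clustering for all functions. We pass from one to the other with the upper barrier method of [12], which was extended to summands of higher rank in [21].

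*Proposition 3:* Let $B\succ0$, $X\succeq0$, $\operatorname{tr}B^{-1}\le\phi$, and $0<\epsilon\le1/(8\phi)$. Suppose that $\operatorname{tr}(XB^{-i})\le\epsilon\operatorname{tr}B^{-i}$ for $i=1,2$. Then $B'=B+2\epsilon I-X$ is positive definite and $\operatorname{tr}(B')^{-1}\le\phi$.

*Proof:* See the Appendix. □

The next result is the central step. It reduces the number of clusters by a factor of order $g$ while losing only a factor of order $\ln g$ in accuracy.

*Proposition 4:* Let $g\ge2$ be an integer, and let $\mathcal C$ have accuracy $t$ and size $n\ge64g^2\theta(t)$. Then $\mathcal C$ has a coarsening of size at most $2n/g$ and accuracy $(794+528\ln g)\,t$.

*Proof:* Let $\mathcal L$ be the span of the eigenvectors of $A$ with $\sigma_i>t$. Its dimension $r$ is at most $e^2\theta(t)\le8\theta(t)$. If $r=0$, the empty clustering has accuracy $t$. Otherwise, let the columns of $\Phi$ be a basis of $\mathcal L$ with $\Phi^TJ\Phi=I$.

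We modify $\mathcal C$ by *moves*, using each original cluster at most once. A move either deletes one unused cluster or replaces $g$ unused clusters by a signed sum. Let $k\in\{1,g\}$ be the number of clusters it uses. The move subtracts an orthogonal projection $R$ from the current projection, and we set $X=\Phi^TDR\Phi\succeq0$. We make moves as long as the number $u$ of unused clusters exceeds $n/g$.

We claim that, for every $r\times r$ matrix $Y\succeq0$, some move satisfies

$$\operatorname{tr}(XY)\le132\,\frac ku\,t\operatorname{tr}Y. \tag{7}$$

Put $y=\Phi Y^{1/2}$, so that $J[y]=\operatorname{tr}Y$ and $\operatorname{tr}(XY)=\|Ry\|^2$. Take $Z$ from Proposition 2, and give each $\chi\in\mathcal C$ the cost $c_\chi=m_\chi\operatorname{dist}(\bar y_\chi,Z^*)^2$. With $\Pi$ denoting the projection of the original clustering, the symmetry of $Z^*$ gives

$$\sum_\chi c_\chi=\sum_s\mu_s\operatorname{dist}((\Pi y)_s,Z^*)^2\le2\|y-\Pi y\|^2+64tJ[y]\le66\,t\operatorname{tr}Y.$$

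Thus at least $u/2$ unused clusters cost at most $132t\operatorname{tr}Y/u$ each. If the mean of one of them has $0$ as a nearest point in $Z^*$, delete it; then $\|Ry\|^2=c_\chi$. Otherwise, since $u/2>32g\theta(t)\ge g|Z|$, some $g$ of them have nearest points $\varepsilon_\chi z$, for a single $z\in Z$ and signs $\varepsilon_\chi$. Replace these by $\sum\varepsilon_\chi\chi$. Summing over those $g$ clusters,

$$\|Ry\|^2=\min_{w\in\mathbb R^r}\sum m_\chi|\bar y_\chi-\varepsilon_\chi w|^2\le\sum c_\chi.$$

This proves (7).

Now let $M$ be the sum of the matrices $X$ for the moves made so far, and let $\phi=n/(2112g^2t)$. We maintain a number $b$ such that $B=bI-M\succ0$ and $\operatorname{tr}B^{-1}\le\phi$. Initially, $M=0$ and $b=r/\phi\le264t$. At each stage, choose a move satisfying (7) for

$$Y=\frac{B^{-1}}{\operatorname{tr}B^{-1}}+\frac{B^{-2}}{\operatorname{tr}B^{-2}}.$$

Proposition 3 applies with $\epsilon=264kt/u\le264g^2t/n=1/(8\phi)$. We may therefore make the move and increase $b$ by $2\epsilon$.

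Every move but the last has $k/u\le\ln(u/(u-k))$. The last starts with $u>n/g$ and has $k/u\le1$. Hence the ratios $k/u$ sum to at most $1+\ln g$, and at termination

$$M\preceq bI,\qquad b\le(792+528\ln g)\,t.$$

At most $n/g$ clusters remain unused, and at most $n/g$ have been created.

Let $\Pi'$ be the final projection. Write $f=f_1+f_2$ with $f_1\in\mathcal L$ and $f_2\perp\mathcal L$, so that $J[f]=J[f_1]+J[f_2]$. The bound on $M$ gives $\|(\Pi-\Pi')f_1\|^2\le bJ[f_1]$, while $\|f_2\|^2\le tJ[f_2]$. By Cauchy–Schwarz, $\|(\Pi-\Pi')f\|^2\le(b+t)J[f]$. Therefore

$$\|f-\Pi'f\|^2=\|f-\Pi f\|^2+\|(\Pi-\Pi')f\|^2\le(b+2t)J[f].\qquad\square$$

### C. The Full Hierarchy

*Theorem 1:* Let $\Lambda=2\cdot10^4$ and $t_j=\Lambda^j\Sigma/N$. There are clusterings $\mathcal C_0,\mathcal C_1,\dots$, where $\mathcal C_0$ consists of the coordinate vectors and each coarsens the last, such that $\mathcal C_j$ has accuracy $t_j$. Their sizes $n_j$ satisfy

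$$\sum_jn_jt_j\le C\Sigma, \tag{8}$$

$$\sum_j\sqrt{n_jt_j}\le C\Big(\sqrt\Sigma+\int_0^\infty\sqrt{\theta(t)/t}\;dt\Big). \tag{9}$$

*Proof:* Take $g=10^9$, so that $794+528\ln g\le\Lambda$ and $2/g\le\Lambda^{-2}$. If $n_j\ge64g^2\theta(t_j)$, obtain $\mathcal C_{j+1}$ from Proposition 4. Otherwise, let $\mathcal C_{j+1}=\mathcal C_j$. In both cases, for $p\in\{1,1/2\}$,

$$(n_{j+1}t_{j+1})^p\le\Lambda^{-p}(n_jt_j)^p+C\big(t_j\theta(t_j)\big)^p.$$

Since $\theta$ decreases, the last term is at most $C\int_{t_j/\Lambda}^{t_j}(t\theta(t))^p\,dt/t$. Unroll the recursion from $n_0t_0=\Sigma$ and sum over $j$. The case $p=1$ gives (8), and $p=1/2$ gives (9). □

Any subspace whose projection satisfies (5) has dimension at least $\#\{i:\sigma_i>t\}$, and this count integrates over $t$ to $\Sigma$. Thus (8) says that, summed over scales, nested signed indicator functions approximate as efficiently as eigenvectors, up to a constant.

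## IV. Constructing Conservative Multiscale Models

We now assign one variable to each cluster. Extra edges are used only at the coarsest scale retained.

### A. Mean Squared Error

*Theorem 2:* Let $J$ be walk-summable, let $\mu>0$, and let $0\le E<N$ be an integer. There is a conservative model with $\mathcal O(N)$ nodes, at most $E$ extra edges, and inflation at most $C(1+\ln\frac N{E+1})$.

*Proof:* Assume (3), and take the clusterings of Theorem 1, with projections $\Pi_j$. By (8), $n_j\le CN\Lambda^{-j}$. Hence the first level $\ell$ with $4n_\ell<E+1$ satisfies

$$\ell\le C\Big(1+\ln\frac N{E+1}\Big).$$

We first construct a Gaussian vector $\zeta=(\zeta_\chi)_{\chi\in\mathcal C_\ell}$, Markov on a graph with at most $4n_\ell\le E$ edges, such that

$$\operatorname{Cov}(\zeta)\succeq\operatorname{Cov}(\bar x),\qquad\sum_\chi m_\chi\operatorname{Var}\zeta_\chi\le C\Sigma, \tag{10}$$

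where $\bar x$ is the vector of level-$\ell$ means. There is nothing to do if $n_\ell=0$. Otherwise, let $(x',a)$ be Gaussian with inverse covariance given by the quadratic form

$$J[f]+\frac1{t_\ell}\Big\|f-\sum_\chi a_\chi\chi\Big\|^2=\Big(J[f]+\frac{\|f-\Pi_\ell f\|^2}{t_\ell}\Big)+\sum_\chi\frac{m_\chi}{t_\ell}(a_\chi-\bar f_\chi)^2.$$

The first term on the right lies between $J[f]$ and $2J[f]$. Thus $P/2\preceq\operatorname{Cov}(x')\preceq P$, and $a_\chi$ equals $\bar x'_\chi$ plus independent noise of variance $t_\ell/m_\chi$. So $\Gamma=\operatorname{Cov}(a)$ satisfies $2\Gamma\succeq\operatorname{Cov}(\bar x)$ and $\sum m_\chi\Gamma_{\chi\chi}\le\Sigma+n_\ell t_\ell\le C\Sigma$.

The left side shows that the form is diagonally dominant. Gaussian elimination preserves this property, so $\Gamma^{-1}$ is diagonally dominant. It is therefore a sum of positive semidefinite rank-one matrices, each supported on at most two nodes. Proposition 1 gives a matrix with at most $4n_\ell$ edges lying between $\Gamma^{-1}/18$ and $\Gamma^{-1}/2$. Using it as the inverse covariance of $\zeta$ proves (10).

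Next choose weights $w_j>0$ with $\sum_{j\le\ell}w_j\le1$. At level $\ell$, put $z_{\ell,\chi}=w_\ell^{-1/2}\zeta_\chi$. For $j<\ell$ and $\chi\in\mathcal C_j$, put

$$z_{j,\chi}=\varepsilon\,z_{j+1,\chi'}+\xi_{j,\chi},\qquad\xi_{j,\chi}\sim\mathcal N\Big(0,\frac{t_{j+1}}{w_jm_\chi}\Big),$$

where $\chi$ occurs in $\chi'\in\mathcal C_{j+1}$ with sign $\varepsilon$. The first term is omitted if $\chi$ was deleted. The noises are independent of each other and of $\zeta$. This model has $\sum_{j\le\ell} n_j\le CN$ nodes, and it becomes a tree when the edges of $\zeta$ are removed. Its finest scale, which we identify with $\mathcal V$, is

$$z_{\mathcal V}=\sum_{j<\ell}\sum_{\chi\in\mathcal C_j}\xi_{j,\chi}\,\chi+w_\ell^{-1/2}\sum_{\chi\in\mathcal C_\ell}\zeta_\chi\,\chi. \tag{11}$$

To see that it is conservative, fix $h\in\mathbb R^N$. By nestedness and (5),

$$|\langle h,(\Pi_j-\Pi_{j+1})f\rangle|=|\langle\Pi_jh,f-\Pi_{j+1}f\rangle|\le\|\Pi_jh\|\sqrt{t_{j+1}J[f]}.$$

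The variance of a linear functional of $x$ is the maximum of its square over $J[f]\le1$. Hence $\langle h,(\Pi_j-\Pi_{j+1})x\rangle$ has variance at most $t_{j+1}\|\Pi_jh\|^2$. Since $\Pi_0=I$, telescoping and Cauchy–Schwarz give

$$\operatorname{Var}\langle h,x\rangle\le\sum_{j<\ell}\frac{t_{j+1}}{w_j}\|\Pi_jh\|^2+\frac1{w_\ell}\operatorname{Var}\langle h,\Pi_\ell x\rangle\le\operatorname{Var}\langle h,z_{\mathcal V}\rangle.$$

The last step uses (10), (11), and $\|\Pi_jh\|^2=\sum_{\chi\in\mathcal C_j}\langle h,\chi\rangle^2/m_\chi$. Thus $Q\succeq P$. Finally,

$$\sum_s\mu_sQ_{ss}=\sum_{j<\ell}\frac{\Lambda n_jt_j}{w_j}+\frac1{w_\ell}\sum_\chi m_\chi\operatorname{Var}\zeta_\chi. \tag{12}$$

With $w_j=1/(\ell+1)$, (8) and (10) bound this by $C(\ell+1)\Sigma$. □

The logarithm arises only when many scales contribute comparably to the error.

*Corollary 1:* Every walk-summable model has a conservative tree with

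$$\sum_s\mu_sQ_{ss}\le C\Sigma+C\Big(\int_0^\infty\sqrt{\theta(t)/t}\;dt\Big)^2.$$

In particular, for (1) on a cubic grid of dimension $d\ge3$, with $\nu\ge1$ and $\mu\equiv1$, the inflation is bounded in terms of $d$ alone.

*Proof:* Rescaling does not change the $\sigma_i$. For $E=0$ we have $n_\ell=0$, and the last term of (12) is absent. Choose $w_j$ proportional to $\sqrt{n_jt_j}$ for $j<\ell$ and apply (9).

The Laplacian of a grid of side $m$ has eigenvalues

$$\sum_{i=1}^d4\sin^2\frac{\pi k_i}{2m}\ge\frac{4|k|^2}{m^2},\qquad k\in\{0,\dots,m-1\}^d. \tag{13}$$

Hence $\theta(t)\le e^{-2t/\nu}+C_dN\min(1,t^{-d/2})$. For $d\ge3$, the squared integral is at most $C_d'(\nu+N)$, while $\Sigma\ge\max(\nu,N/(4d+1))$. □

### B. Individual Error Variances

Because the weights are arbitrary, Theorem 2 also controls single nodes.

*Corollary 2:* Let $J$ be walk-summable.

1) There is a probability distribution on conservative trees with $\mathbb E\,Q_{ss}\le C\ln(N)P_{ss}$ for every $s$.

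2) There is one conservative tree with $Q_{ss}\le C\ln^2(N)P_{ss}$ for every $s$.

*Proof:* Let $\alpha=C\ln N$ be the bound of Theorem 2 for $E=0$.

For 1), let $\mathcal K$ be the convex hull of the vectors $(Q_{ss}/P_{ss})_s$ of conservative trees. Suppose that no point of $\mathcal K$ has all coordinates below $2\alpha$. Separation then gives a probability vector $\lambda$ with $\lambda^Tu\ge2\alpha$ for all $u\in\mathcal K$. Theorem 2 with $\mu_s=(\lambda_s+\frac1{2N})/P_{ss}$ gives a point with $\lambda^Tu\le3\alpha/2$, a contradiction.

For 2), given a nonempty $\mathcal S\subseteq\mathcal V$, take $\mu_s=1/P_{ss}$ on $\mathcal S$ and $\mu_s=1/(NP_{ss})$ elsewhere. The resulting tree has $Q_{ss}\le4\alpha P_{ss}$ on at least half of $\mathcal S$. Repeating on the remainder partitions $\mathcal V$ into $k\le1+\log_2N$ sets $\mathcal S_i$, each served by a tree $Q^{(i)}$. By Cauchy–Schwarz, the principal submatrices satisfy

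$$P\preceq k\bigoplus_iP_{\mathcal S_i}\preceq k\bigoplus_iQ^{(i)}_{\mathcal S_i}.$$

The right side is realized by the disjoint union of the $k$ rescaled trees, with the nodes outside $\mathcal S_i$ hidden in the $i$th. □

## V. Lower Bounds

We take $\mu\equiv1$ throughout this section. Consider any conservative model with $W$ key nodes, and subtract from it its conditional mean given those nodes. The remainder is Markov on a tree. After each component is rooted, it obeys a recursion

$$y_v=a_vy_{p(v)}+\beta_v\xi_v, \tag{14}$$

where $p(v)$ is the parent of $v$, $a_v=0$ at roots, and the $\xi_v$ are independent standard Gaussians. Key nodes are isolated roots with $\beta_v=0$.

Solving (14) gives $y_s=\sum_vT_{sv}\xi_v$ for $s\in\mathcal V$, with $T_{sv}=b_{sv}\beta_v$. Here $b_{ss}=1$, $b_{s,p(v)}=b_{sv}a_v$ along the path from $s$ to its root, and $b_{sv}=0$ off this path. Thus $Q=TT^T+FF^T$, where $F$ has at most $W$ columns.

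For a deterministic $f$, define $\xi(f)=T^TQ^{-1}f$ and $\eta(f)=F^TQ^{-1}f$. Since $Q^{-1}\preceq J$,

$$f=T\xi(f)+F\eta(f),\qquad|\xi(f)|^2+|\eta(f)|^2\le J[f]. \tag{15}$$

This applies column by column to vector-valued $f$. A conservative model must therefore generate every function of small energy from small inputs.

### A. Embedded Trees

*Proposition 5:* For the square grid model (1) with $\nu=N$, the infimum of $\operatorname{tr}J_{\mathcal T}^{-1}$, over embedded trees and matrices $0\prec J_{\mathcal T}\preceq J$ supported on them, is $\Theta(N^{4/3})$.

*Proof:* Let $h=\lceil N^{1/3}\rceil$ and $Q=J_{\mathcal T}^{-1}$. Conditioning reduces variance, so $\beta_v^2\ge1/(J_{\mathcal T})_{vv}\ge1/5$. By (15), $\mathbf 1=T\xi$ with $|\xi|^2\le J[\mathbf 1]=1$. Unrolling (14) along the ancestors $s=v_0,v_1,\dots$ gives

$$1=\sum_{i<k}T_{sv_i}\xi_{v_i}+b_{sv_k},$$

where terms beyond the root are zero. If $|b_{sv_k}|\ge1/2$ for all $k\le h$, then $Q_{ss}\ge h/20$. Otherwise Cauchy–Schwarz gives $Q_{ss}e_s\ge1/4$, where $e_s$ is the sum of $\xi_v^2$ over nodes within grid distance $h$ of $s$. Since $\sum_se_s\le9h^2$, at least half the nodes have $e_s\le18h^2/N$. Each of these has $Q_{ss}\ge cN^{1/3}$.

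Conversely, cut the grid into rectangles with sides between $h$ and $2h$, and keep a spanning tree of diameter $\mathcal O(h)$ in each. Let $J_{\mathcal T}$ be the Laplacian of the retained edges plus $I/N$. In each rectangle, the constant vector contributes $N$ to the trace. The other eigenvectors contribute at most the trace of the Laplacian pseudoinverse, which is at most the number of nodes times the diameter. The total is $\mathcal O(Nh^{-2}(N+h^3))=\mathcal O(N^{4/3})$. □

### B. A Branched Transport Inequality

For vector-valued inputs, (14) describes a branching network that joins each point $y_s$ to the origin. As we will see, an edge shared by $n$ paths costs in proportion to $\sqrt n$. This is the exponent at which a planar region just fails to be irrigable at finite cost [22]. The next result is a quantitative form of that phenomenon that allows arbitrary multipliers $a_v$.

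*Proposition 6:* Let $y_v\in\mathbb R^r$ solve (14) for deterministic inputs $\xi_v\in\mathbb R^r$. Let $|y_s|\ge1$ for all $s$ in a set $\mathcal S\subseteq\mathcal V$, and let $0<\rho_0<\rho_1\le1$. Suppose that for every $\rho\in[\rho_0,\rho_1]$ and every line through the origin, at most $\kappa\rho^2$ nodes $s\in\mathcal S$ have $y_s$ within angle $\rho$ of that line. Then

$$\Big(\sum_{s\in\mathcal S}\sum_vT_{sv}^2\Big)\Big(\sum_v|\xi_v|^2\Big)\ge\frac{|\mathcal S|^2\ln^2(\rho_1/\rho_0)}{4e^2\kappa}.$$

*Proof:* For $\tau\in[0,1]$, let $y_v(\tau)=y_v-\tau\beta_v\xi_v$. On the set of pairs $q=(v,\tau)$ with $y_v(\tau)\ne0$, define the measure

$$d\omega=\frac{|\beta_v\xi_v|}{|y_v(\tau)|}\,d\tau.$$

For $s\in\mathcal S$, concatenate the segments $b_{sv}y_v(\cdot)$ along the path from $s$ to its root. This gives a continuous curve $\gamma_s$ from $y_s$ to $0$. Until it first reaches $0$, its relative length $|d\gamma_s|/|\gamma_s|$ equals $d\omega$, because $b_{sv}$ cancels.

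Relative length bounds both the change in $\ln|\gamma_s|$ and the angle through which $\gamma_s$ turns. In particular, the total relative length is infinite. For $\rho\le1$, let $\Omega_s(\rho)$ be the set of parameters $q$ in the initial piece of measure $\rho$. On that piece, $|\gamma_s|\ge1/e$, and $\gamma_s$ stays within angle $\rho$ of $y_s$.

Let $n(q)$ count the $s\in\mathcal S$ with $q\in\Omega_s(1)$. Each of them has $|b_{sv}||y_v(\tau)|\ge1/e$, so

$$\sqrt{n(q)}\le e\,|y_v(\tau)|\Big(\sum_{s\in\mathcal S}b_{sv}^2\Big)^{1/2}.$$

Integrating,

$$\int\sqrt{n(q)}\,d\omega\le e\sum_v\Big(\sum_{s\in\mathcal S}T_{sv}^2\Big)^{1/2}|\xi_v|. \tag{16}$$

If $q\in\Omega_s(\rho)$, then $y_s$ is within angle $\rho$ of the line spanned by $y_v(\tau)$. Hence, for $\rho\in[\rho_0,\rho_1]$,

$$|\mathcal S|\rho=\sum_{s\in\mathcal S}\omega(\Omega_s(\rho))\le\int\min(n(q),\kappa\rho^2)\,d\omega.$$

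Integrate against $d\rho/\rho^2$, using $\int_0^\infty\min(n,\kappa\rho^2)\rho^{-2}d\rho=2\sqrt{\kappa n}$. This gives

$$|\mathcal S|\ln(\rho_1/\rho_0)\le2\sqrt\kappa\int\sqrt{n(q)}\,d\omega.$$

Combine this with (16) and apply Cauchy–Schwarz. □

### C. Optimality on Two-Dimensional Grids

*Theorem 3:* Consider the square grid model (1) with $N$ nodes and $\nu=N/(W+1)$, where $0\le W<N$. Every conservative model with $W$ key nodes, and any number of hidden nodes, has inflation at least $c(1+\ln\nu)$.

*Proof:* Grouping the eigenvalues (13) by $i=\max(k_1,k_2)$, and splitting the sum at $i=\sqrt{N/\nu}$, gives

$$\operatorname{tr}P\le\nu+\sum_{1\le i<\sqrt N}\frac{3iN}{N/\nu+4i^2}\le5N(1+\ln\nu). \tag{17}$$

Inflation is always at least one, so we may assume that $\nu$ exceeds a large constant. It then suffices to prove $\operatorname{tr}Q\ge cN\ln^2\nu$. We may suppose that $\operatorname{tr}Q\le N\ln^2\nu$.

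Let $n=\lfloor\nu^{1/8}\rfloor$, and choose $M\ge N/(64n^2)$ disjoint square blocks of side $4n$. Let $\psi$ be the trapezoidal function that vanishes outside $[0,3]$ and equals one on $[1,2]$. For each block, with local coordinates $0\le i,j<4n$, define

$$f_{(i,j)}=2\,\psi(i/n)\,\psi(j/n)\,\big(1,\;i/n-1,\;j/n-1\big)\in\mathbb R^3,$$

and extend $f$ by zero. This function is bounded and changes by $\mathcal O(1/n)$ across each edge. Since $n^2\le\nu$, we have $J[f]\le C$. Call $\mathcal S=\{n\le i,j<2n\}$ the core of the block.

We next find a block on which the key nodes are negligible. The supports of different blocks are disjoint and nonadjacent, so their functions are $J$-orthogonal. By (15), $\eta$ is a contraction from the $J$-norm into $\mathbb R^W$, so its squared Hilbert–Schmidt norm is at most $W$. Applying this to each of the three coordinates shows that the quantities $|\eta(f)|^2$ sum over blocks to at most $CW$. By Markov's inequality, some block has

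$$|\eta(f)|^2\le\frac{CW}M,\qquad\sum_{s\in\mathcal S}Q_{ss}\le\frac{3\operatorname{tr}Q}M. \tag{18}$$

For this block, put $y=T\xi(f)=f-F\eta(f)$. For $s\in\mathcal S$ and large $\nu$,

$$|y_s-f_s|^2\le Q_{ss}|\eta(f)|^2\le\frac{CW\operatorname{tr}Q}{M^2}\le\frac{Cn^4\ln^2\nu}\nu\le\frac1{n^2}.$$

Since $|f_s|\ge2$, we have $|y_s|\ge1$, and the angle between $y_s$ and $f_s$ is at most $1/n$.

On the core, $f_s=2(1,u_s)$, where the $u_s\in[0,1]^2$ form a lattice of spacing $1/n$. Taking a cross product shows that the sine of the angle between $f_s$ and $f_t$ is at least $|u_s-u_t|/3$. If $y_s$ and $y_t$ are within angle $\rho\ge1/n$ of one line, the lines spanned by $f_s$ and $f_t$ meet at an angle of at most $4\rho$, so $|u_s-u_t|\le12\rho$. At most $(24\rho n+1)^2\le625n^2\rho^2$ core nodes can therefore be this close to one line.

Apply Proposition 6 with $\kappa=625n^2$, $\rho_0=1/n$, and $\rho_1=1$. Since $|\xi(f)|^2\le C$, it gives $\sum_{s\in\mathcal S}Q_{ss}\ge cn^2\ln^2n$. By (18),

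$$\operatorname{tr}Q\ge cMn^2\ln^2n\ge cN\ln^2\nu.\qquad\square$$

Theorems 2 and 3 together prove (2). When $N$ is not a square, use the largest smaller grid and add isolated nodes of negligible variance. Also, (17) and Proposition 5 show that embedded trees can have inflation at least $cN^{1/3}/\ln N$.

### D. Models That Are Not Walk-Summable

For any covariance, $Q=N\operatorname{diag}(P)$ is conservative and has inflation $N$. In general, trees improve on this very little.

*Proposition 7:* For every $N$, there is a covariance $P\succ0$ for which every conservative tree has inflation at least $cN/\ln N$.

*Proof:* By Hoeffding's inequality for random sign vectors, there are $N$ unit vectors in $\mathbb R^r$, with $r\le C\ln N$, whose pairwise inner products have magnitude at most $1/2$. Let them be the rows of $f$, and put $P=ff^T+I$. Then $\operatorname{tr}P=2N$ and $J[f]\le r$.

The rows span lines at mutual angles of at least $\pi/3$, so at most one row is within angle $1/2$ of any line. Apply Proposition 6 to $f=T\xi(f)$, with $\mathcal S=\mathcal V$, $\kappa=16$, $\rho_0=1/4$, and $\rho_1=1/2$. This gives $r\operatorname{tr}Q\ge cN^2$. □

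## VI. Discussion

We have determined, up to constants, the worst-case cost of replacing a walk-summable Gaussian model by a conservative tree with a given number of extra edges. For this measure of accuracy, the result also answers the edge allocation question of [1]. The extra edges can all be placed at one coarse scale, key nodes of unlimited degree do no better in the worst case, and constant inflation for all models requires a number of edges proportional to $N$.

The results concern what such models can represent. Our construction is deterministic, but it uses dense linear algebra, and its constants are very large. It is not a practical method for computing variances. Also, later measurements preserve conservativeness, but we make no claim that they preserve the inflation bound.

Two structural questions remain open. For the largest ratio $Q_{ss}/P_{ss}$ in a single tree, our bounds leave a gap between $\log N$ and $\log^2N$. In addition, Proposition 6 relies on the states being scalar. We do not know whether some fixed larger state dimension gives constant inflation for every walk-summable model.

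## Appendix

To prove Proposition 3, note that $B'$ is the midpoint of $B-2X$ and $B+4\epsilon I$.

The matrix $\tilde X=2B^{-1/2}XB^{-1/2}\succeq0$ has trace at most $2\epsilon\phi\le1/4$. Hence $B-2X\succ0$ and $(I-\tilde X)^{-1}\preceq I+\frac43\tilde X$, so that

$$\operatorname{tr}(B-2X)^{-1}\le\operatorname{tr}B^{-1}+\tfrac83\operatorname{tr}(XB^{-2})\le\operatorname{tr}B^{-1}+\tfrac83\epsilon\operatorname{tr}B^{-2}.$$

Each eigenvalue $\lambda$ of $B$ is at least $1/\phi\ge8\epsilon$, so $(\lambda+4\epsilon)^{-1}\le\lambda^{-1}-\frac83\epsilon\lambda^{-2}$. Therefore

$$\operatorname{tr}(B+4\epsilon I)^{-1}\le\operatorname{tr}B^{-1}-\tfrac83\epsilon\operatorname{tr}B^{-2}.$$

The trace of the inverse is convex on positive definite matrices, so averaging the two bounds completes the proof.
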